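\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{mytheorem}{Theorem}
\newtheorem{myproposition}{Proposition}
\newtheorem{myremark}{Remark}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\cw}{\mathrm{c}}

\title{A Short Proof of the Jump Formula for Link Failures under the Agreement Protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper a short proof is given for a theorem of Rahimian and Preciado, which expresses the low-order derivative jumps caused by a single link failure in a finite directed consensus network through distances and numbers of walks. The proof is one induction: up to order one more than the distance from the head of the failed link, the jumps obey the recursion that counts walks. It needs no matrix powers, no partition of the walks and no transforms. An example and an extension to smooth nonlinear dynamics with scalar agents follow.
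\end{abstract}

\section{Introduction}

Networks of agents that run the agreement protocol are a standard model of distributed coordination \cite{mesbahi}. When a link of such a network is lost, the states stay continuous but their derivatives may jump. The main theorem of \cite{source} computes these jumps at any node, for all orders up to the distance from the tail of the link to that node, and the sensor placement method of that paper rests on it. Its proof expands the powers of two Laplacians as sums over weighted walks in two auxiliary digraphs. The walks are then split into two classes for the first assertion of the theorem and into three for the second. The papers \cite{linear} and \cite{integrator} extend the result to weighted networks with inputs, again by partitioning walks. A second approach is taken in \cite{lti} for networks of identical linear systems, where the failure is replaced by an equivalent input that is analyzed in the Laplace domain.

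The connection between distances and derivatives is well known for a single fixed network. It governs the relative degree and the gain of a consensus network \cite{briegel}, including nonlinear versions \cite{zelazo}, and the short-time behavior of the heat kernel \cite{keller,steinerberger}. The argument closest to the present one is due to Steinerberger \cite{steinerberger}, who finds the leading term of the heat kernel of an undirected graph by induction on the distance, using the differential equation at one vertex at a time. That kind of induction is therefore not new. The purpose of this paper is to show that it can be run directly on the \emph{difference} of the healthy and faulty responses, where it gives the whole theorem of \cite{source} at once. The failed link enters only through the first step, and walks in the faulty digraph never have to be considered.

Section~\ref{sec:pre} fixes the notation. The theorem and its complete proof are in Section~\ref{sec:main}. Section~\ref{sec:examples} contains an example, a comparison with the other proofs and the nonlinear extension, and Section~\ref{sec:conc} closes with a summary.

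\section{Digraphs and Walks}\label{sec:pre}

In what follows, $\mathscr{G}$ is a digraph on the vertices $1,\ldots,n$, with self-loops allowed. The notation $q\to p$ means that $(q,p)$ is an edge of $\mathscr{G}$, with tail $q$ and head $p$. The in-degree $\delta_p$ is the number of vertices $q\neq p$ with $q\to p$.

The number of walks of length $k$ from $i$ to $p$ in $\mathscr{G}$ is written $\cw_k(i,p)$. Thus $\cw_0(i,p)$ is $1$ if $p=i$ and $0$ otherwise, and $\cw_{-1}(i,p)=0$. Since a walk of positive length is a shorter walk followed by one edge,
\begin{equation}
\cw_k(i,p)=\sum_{q\to p}\cw_{k-1}(i,q),\qquad k\geqslant 1.
\label{eq:walks}
\end{equation}
The distance $\dist(i,p)$ is the least $k$ with $\cw_k(i,p)\neq0$, or $\infty$ if there is none. Adding an edge at either end of a walk shows that $\dist(i,p)\leqslant\dist(i,q)+1$ if $q\to p$, and that $\dist(j,p)\leqslant\dist(i,p)+1$ if $j\to i$.

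\section{Derivatives of the Healthy and Faulty Responses}\label{sec:main}

Written agent by agent, the agreement protocol $\dot{\mathbf{x}}=-\mathscr{L}(\mathscr{G})\mathbf{x}$, with $\mathscr{L}(\mathscr{G})$ the in-degree Laplacian, reads
\begin{equation}
\dot x_p=\sum_{q\to p}x_q-\delta_p x_p,\qquad p=1,\ldots,n.
\label{eq:protocol}
\end{equation}
Fix an edge $\epsilon=(j,i)$ of $\mathscr{G}$. Let $\mathbf{x}(t)$ solve \eqref{eq:protocol}, and let $\mathbf{y}(t)$ solve the protocol of the digraph with $\epsilon$ deleted, with $\mathbf{y}(0)=\mathbf{x}(0)$. Both solutions are smooth. The quantities of interest are
\[
\nabla_p(k):=x_p^{(k)}(0^+)-y_p^{(k)}(0^+),\qquad k\geqslant0,
\]
so that $\nabla_p(0)=0$ for all $p$. If $\epsilon$ fails at time $0$ in a running network, then the $k$-th derivative of the state of agent $p$ jumps by $-\nabla_p(k)$. Walks and distances always refer to the healthy digraph $\mathscr{G}$.

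The proof has one ingredient. Deleting $\epsilon$ changes only the $i$-th equation in \eqref{eq:protocol}, so $\mathbf{x}-\mathbf{y}$ satisfies all the others. Differentiating them $k$ times gives
\begin{equation}
\nabla_p(k+1)=\sum_{q\to p}\nabla_q(k)-\delta_p\nabla_p(k),\qquad p\neq i.
\label{eq:jumps}
\end{equation}
As long as its last term vanishes, this is the recursion \eqref{eq:walks}.

\begin{mytheorem}[Rahimian and Preciado \cite{source}]\label{theo:main}
For every finite digraph $\mathscr{G}$, edge $\epsilon=(j,i)$, vertex $p$ and initial state $\mathbf{x}(0)$:
\begin{itemize}
\item[$(i)$] if $0\leqslant k<\dist(j,p)$, then $\nabla_p(k)=0$;
\item[$(ii)$] if $k=\dist(j,p)<\infty$, then
\[
\nabla_p(k)=\cw_{k-1}(i,p)\,\bigl(x_j(0)-x_i(0)\bigr).
\]
\end{itemize}
\end{mytheorem}

\begin{proof}
Put $\gamma:=\nabla_i(1)$. It is shown by induction on $k$ that, for all vertices $p$,
\begin{equation}
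\nabla_p(k)=\gamma\,\cw_{k-1}(i,p)\quad\text{if } 0\leqslant k\leqslant\dist(i,p)+1.
\label{eq:claim}
\end{equation}
For $k=0$ both sides vanish. For $k=1$ both sides equal $\gamma$ if $p=i$, and by \eqref{eq:jumps} both vanish if $p\neq i$.

Assume \eqref{eq:claim} for some $k\geqslant1$, and let $\dist(i,p)\geqslant k$. Then $p\neq i$, and the hypothesis gives $\nabla_p(k)=\gamma\,\cw_{k-1}(i,p)=0$. The hypothesis also applies to each $q\to p$, because $\dist(i,q)+1\geqslant\dist(i,p)\geqslant k$. Hence, by \eqref{eq:jumps} and \eqref{eq:walks},
\[
\nabla_p(k+1)=\gamma\sum_{q\to p}\cw_{k-1}(i,q)=\gamma\,\cw_k(i,p),
\]
and the induction is complete.

Since $\dist(j,p)\leqslant\dist(i,p)+1$, formula \eqref{eq:claim} covers both parts of the theorem. In $(i)$, $k-1<\dist(i,p)$, so $\cw_{k-1}(i,p)=0$. In $(ii)$, if $j\neq i$, then deleting $\epsilon$ removes exactly $x_j-x_i$ from the $i$-th equation, so $\gamma=x_j(0)-x_i(0)$. If $j=i$, then $\cw_{k-1}(i,p)=0$ and both sides of $(ii)$ vanish.
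\end{proof}

The next remark records what the proof gives for the detection of failures.

\begin{myremark}\label{rem:first}
Suppose that $x_j(0)\neq x_i(0)$ and $\dist(i,p)<\infty$. By \eqref{eq:claim}, the first derivative that jumps at node $p$ has order exactly $k=\dist(i,p)+1$, and $\nabla_p(k)$ is $x_j(0)-x_i(0)$ times the number of shortest paths from $i$ to $p$. Theorem~\ref{theo:main} reaches this order only when $\epsilon$ begins a shortest path from $j$ to $p$. The formulation in terms of the distance from the head of the link also appears in \cite[Theorem~1]{lti} and \cite[Corollary~1]{integrator}.
\end{myremark}

\section{Examples and Discussions}\label{sec:examples}

For an illustration, take the digraph with edges $(1,2)$, $(2,3)$, $(2,4)$, $(3,5)$ and $(4,5)$. Let $\epsilon=(1,2)$ and $\mathbf{x}(0)=(1,0,0,0,0)^T$, so that $\gamma=1$. The faulty response is constant, and differentiating \eqref{eq:protocol} gives the following values.
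\[
\begin{array}{c|rrrrr}
p & 1 & 2 & 3 & 4 & 5\\ \hline
\nabla_p(1) & 0 & \mathbf{1} & 0 & 0 & 0\\
\nabla_p(2) & 0 & -1 & \mathbf{1} & \mathbf{1} & 0\\
\nabla_p(3) & 0 & 1 & -2 & -2 & \mathbf{2}
\end{array}
\]
The bold entries count the shortest paths from vertex $2$. The range of $k$ in \eqref{eq:claim} cannot be enlarged in general, since $\nabla_2(2)=-1$ while $\cw_1(2,2)=0$. If the edge $(1,5)$ is added, then $\dist(1,5)=1$, and Theorem~\ref{theo:main} says nothing about node $5$ beyond its first derivative. Formula \eqref{eq:claim} still gives $\nabla_5(2)=0$ and $\nabla_5(3)=2$.

The saving over the earlier proofs has a simple source. In \cite{source,linear,integrator}, the two responses are first expanded and then subtracted, so the walks whose contributions cancel must be identified class by class. Here the equations are subtracted first, and those contributions never arise. In \cite{lti}, the failure becomes an input signal, which is propagated through transfer matrices and related to the digraph through the powers of its adjacency matrix. Here the failure is represented by the single number $\gamma$, and no equation is solved. One could also telescope the difference of the two Laplacian powers and then invoke $[(-\mathscr{L}(\mathscr{G}))^m]_{pi}=\cw_m(i,p)$ for $m\leqslant\dist(i,p)$. However, proving that identity already takes a walk expansion or an induction like the one above (see \cite{steinerberger}), and the induction alone suffices for the theorem.

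Linearity is not essential to the argument. A nonlinear version is anticipated without proof in the conclusions of \cite{source}, and the same induction supplies the following one. It is not used in Section~\ref{sec:main}. For a related computation of relative degrees, see \cite[Proposition~2]{zelazo}.

\begin{myproposition}
Let $\mathbf{f},\mathbf{g}:\mathbb{R}\times\mathbb{R}^n\to\mathbb{R}^n$ be of class $C^\infty$. Suppose that each $f_p$ depends only on $t$, $x_p$ and the $x_q$ with $q\to p$, and that $g_p=f_p$ for all $p\neq i$. Let $\dot{\mathbf{x}}=\mathbf{f}(t,\mathbf{x})$ and $\dot{\mathbf{y}}=\mathbf{g}(t,\mathbf{y})$ near $t=0$, with $\mathbf{x}(0)=\mathbf{y}(0)=\mathbf{x}_0$, and define $\nabla_p(k)$ as before. Give the edge $(q,p)$ the weight $\frac{\partial f_p}{\partial x_q}(0,\mathbf{x}_0)$, and let $w_k(i,p)$ be the sum, over the walks of length $k$ from $i$ to $p$, of the products of their edge weights. Then, with $\gamma=(f_i-g_i)(0,\mathbf{x}_0)$,
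\[
\nabla_p(k)=\gamma\,w_{k-1}(i,p)\quad\text{if } 1\leqslant k\leqslant\dist(i,p)+1.
\]
\end{myproposition}

\begin{proof}
The case $k=1$ follows by evaluating the two systems at $t=0$. Put $\mathbf{u}=\mathbf{x}-\mathbf{y}$. For $p\neq i$, the fundamental theorem of calculus gives $\dot u_p=\sum_q a_{pq}(t)u_q$, where $q$ runs over the vertices with $q\to p$ or $q=p$, and
\[
a_{pq}(t)=\int_0^1\frac{\partial f_p}{\partial x_q}\bigl(t,\mathbf{y}(t)+s\mathbf{u}(t)\bigr)\,ds.
\]
These coefficients are smooth, and for $q\to p$ the value $a_{pq}(0)$ is the weight of $(q,p)$.

Assume the formula for the orders $1,\ldots,k$, and let $\dist(i,p)\geqslant k$, so that $p\neq i$. Every $q$ in the sum has $\dist(i,q)\geqslant k-1$. Therefore $\nabla_q(m)=0$ for $0\leqslant m<k$, and $\nabla_q(k)=\gamma\,w_{k-1}(i,q)$, which vanishes for $q=p$. Differentiating $k$ times with the Leibniz rule thus leaves
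\[
\nabla_p(k+1)=\gamma\sum_{q\to p}a_{pq}(0)\,w_{k-1}(i,q)=\gamma\,w_k(i,p),
\]
as required.
\end{proof}

\section{Conclusions}\label{sec:conc}

The jump formula of \cite{source} was proved in full, for all finite digraphs and initial states, by matching two recursions: the differentiated agreement protocol away from the head of the failed link, and the count of walks by their last edge. When the states at the two ends of the link differ, the same induction locates the first jump at every node reachable from the head. With weighted walks in place of walk counts, the jump formula carries over to smooth nonlinear networks of scalar agents in which the equation of one agent changes.

\end{document}
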